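# The optimal number of nodes of monotone schemes solving finite horizon control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming on a tree needs no space grid, but the tree has to be pruned. We ask how many nodes are needed if any monotone scheme is allowed, that is, any merging rule or any interpolation with nonnegative weights on arbitrary time dependent nodes. The time step $\Delta t$ is given, the scheme does not depend on the costs, and every control is available at every node. The error is the largest deviation, at the nodes, from the value of the unpruned tree.

For analytic dynamics with linear growth, controls in a box and the strong accessibility rank condition, we determine the optimal number of nodes up to constants depending on the system. It is governed by the Lie bracket weights $w_1,\dots,w_d$ of the dynamics. For an error $O(\Delta t)$ over all bounded costs that are Lipschitz in the state, it is of order $\Delta t^{-1-\kappa}$ with $\kappa=\sum_i\min\{\frac32,\frac{2w_i}{2w_i-1}\}$. Over problems with a $C^{1,1}$ value function, $\kappa=\sum_i\frac{w_i}{2w_i-1}$. For controllable linear systems with one input, these exponents are $d+O(\log d)$ and $d/2+O(\log d)$. The pruning tolerance $\Delta t^2$ gives the bound $2d$, and uniform grids give $3d/2$ and $d$.

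## 1. Introduction

Dynamic programming (DP) reduces a finite horizon control problem to a backward recursion for the value function. To run the recursion one must select finitely many states at each time, and their number is what limits the method. Semi-Lagrangian schemes take these states on a grid and interpolate [11]. The tree structure algorithm (TSA) of [2] takes the states generated by the discrete dynamics and merges those that nearly coincide.

Saluzzi, Alla and Falcone [21] showed that merging at distance $O(\Delta t^2)$ changes the value by $O(\Delta t)$ for all costs that are Lipschitz in the state. In $\mathbb R^d$ this leaves $O(\Delta t^{-2d})$ nodes per time level. A uniform grid with multilinear interpolation gives the same accuracy with $O(\Delta t^{-3d/2})$ nodes per level, or $O(\Delta t^{-d})$ if the value function is smooth. These bounds do not say how many nodes are necessary.

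Error estimates for monotone schemes go back to [6]; see [3, 7] for recent semi-Lagrangian estimates. The classical barriers for such schemes [13, 23] concern uniform grids. Upper bounds are known for finite models of control systems [20] and for pruned search trees [10]. Lower bounds have been obtained for stochastic problems with transition densities [5], for max-plus expansions [12], and for finite models of autonomous systems [9]. The result closest to ours is that of Wang [24], who bounds from below the width of deterministic programs that count approximately. In our language these are pruned trees for $\dot y=u$. We know of no earlier sharp bound that allows both interpolation and arbitrary moving nodes.

Our main contribution is such a bound, for schemes that are independent of the costs and offer every control at every node. The dynamics may be nonlinear in the state and in the control. They must satisfy hypothesis (H) below, which for analytic systems is just the strong accessibility rank condition. In particular, the ranks of the brackets need not be constant. For every small accuracy and time step we construct a scheme, and we prove that no scheme of comparable accuracy is smaller by more than a constant factor. The lower bound uses only the accuracy of the computed values. At first order, the uniform grid counts above turn out to be optimal exactly when all the weights equal one.

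The double integrator $\dot y^1=u$, $\dot y^2=y^1$ illustrates where the gain comes from. During a time window $[\bar t,\bar t+\tau]$, the coordinate $y^2-(t-\bar t)y^1$ moves with speed $O(\tau)$ under every control. Interpolation with mesh $\eta$ in this coordinate produces variance at rate $\eta\tau$. Changing coordinate at the end of each window produces variance at rate $\eta^2/\tau$. A total variance $\delta^2$ therefore permits $\eta=\delta^{4/3}$, however small $\Delta t$ is.

Several tools are borrowed. We read a scheme as a controlled Markov chain, as in [15, 8]. Our local coordinates follow Nagel, Stein and Wainger [17], with an injectivity argument as in [22]. Our interpolation is a weighted version of the minimal variance rule of [19]. The lower bound uses the words of Neumann and Taylor [18], power diagrams [4] and Macbeath regions [16]. Extremal labels on the nodes, and a potential summed over the states, appear in the deterministic argument of [24].

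Section 2 describes the problem and the schemes. Section 3 contains the two main theorems, their proofs and the linear case. Section 4 gives examples, and Section 5 concludes.

## 2. Dynamic programming on trees and monotone schemes

We consider the system and the cost

$$\dot y=f(y,u,t),\quad y(0)=x\in\mathbb R^d,\qquad \int_0^TL(y,u,t)\,dt+g(y(T)).$$

The controls take values in a compact box $U\subset\mathbb R^m$ with nonempty interior. A discount factor can be absorbed in $L$ and $g$. We assume that $f$ is $C^\infty$ on $\mathbb R^d\times\mathbb R^m\times\mathbb R$, and that $|f(y,u,t)|\le K(1+|y-x|)$ for $u\in U$ and $t\in[0,T]$.

On $\mathbb R^{d+1}$, with points $p=(y,t)$, let $X_u=\partial_t+f(\cdot,u,\cdot)\cdot\nabla$. Throughout, $\nabla$ acts on $y$ only. We define the families of vector fields

$$\mathcal F_1=\{\partial_{u^j}f(\cdot,u,\cdot):u\in U,\ j\le m\},\qquad \mathcal F_{k+1}=\{[X_u,Y]:u\in U,\ Y\in\mathcal F_k\}.$$

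These fields have no $\partial_t$ component. Let $D_k(p)\subset\mathbb R^d$ be the span of the values at $p$ of $\mathcal F_1\cup\dots\cup\mathcal F_k$, and let $r_k=\max_p\dim D_k(p)$. Our hypothesis is the following.

**(H)** *$D_k(x,0)=\mathbb R^d$ for some $k$, and the points where $\dim D_k=r_k$ for all $k$ are dense in a neighbourhood of $(x,0)$.*

The first part is the strong accessibility rank condition. The second part is automatic if $f$ is analytic, since a nonzero analytic minor is nonzero on a dense open set. The *weights* of the system are

$$w_i=\min\{k:r_k\ge i\},\qquad i=1,\dots,d.$$

### 2.1. Numerical approximation by monotone schemes

Let $\Delta t=T/N$ and $t_n=n\Delta t$, and let $\delta>0$ be an accuracy parameter. Let $\Omega_n$ be the closed ball with centre $x$ and radius $2e^{(K+1)t_n}-1$. At time $t_n$, every trajectory issued from $x$ lies in $\Omega_n$, at distance at least $1$ from $\partial\Omega_n$.

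We denote by $S_n(y,u)$ the exact flow from $t_n$ to $t_{n+1}$ with constant control $u$. The discrete dynamics are maps $F_n$ on $\Omega_n\times U$ such that

$$|F_n(y,u)-S_n(y,u)|\le C_F\,\delta\,\Delta t,\qquad y\mapsto F_n(y,u)-y\ \text{ is $C_F\Delta t$-Lipschitz}.\tag{2.1}$$

Euler's method is admissible for $\delta\ge\Delta t$, and a Runge–Kutta method of order $k$ for $\delta\ge\Delta t^k$. A finite control set of mesh $O(\delta)$ is covered by first rounding $u$. For small $\delta$, $F_n$ maps $\Omega_n\times U$ into $\Omega_{n+1}$. The unpruned tree computes

$$V^N=g,\qquad V^n(y)=\inf_{u\in U}\{\Delta t\,L(y,u,t_n)+V^{n+1}(F_n(y,u))\}.$$

A *monotone scheme* $\mathcal S$ consists of the following data, which do not depend on $(L,g)$:

- finite sets of nodes $\mathcal T^n\subset\operatorname{int}\Omega_n$, with $x\in\mathcal T^0$;
- for $n<N$, $\zeta\in\mathcal T^n$ and $u\in U$, a finitely supported probability $\lambda_n(\zeta,u;\cdot)$ on $\mathcal T^{n+1}\cup\partial\Omega_{n+1}$.

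Its size is $|\mathcal S|=\sum_n|\mathcal T^n|$. It computes

$$V_{\mathcal S}^n(\zeta)=\inf_{u\in U}\Big\{\Delta t\,L(\zeta,u,t_n)+\sum_{\zeta'}\lambda_n(\zeta,u;\zeta')V_{\mathcal S}^{n+1}(\zeta')\Big\},$$

with $V^N_{\mathcal S}=g$ and $V_{\mathcal S}^n=V^n$ on $\partial\Omega_n$ (see Remark 3.1 about the boundary data). Pruned trees are the case in which each $\lambda_n(\zeta,u;\cdot)$ is a Dirac mass. Semi-Lagrangian schemes with linear interpolation on arbitrary meshes are also included.

We use two worst case errors:

- $E_{\rm Lip}(\mathcal S)$ is the supremum of $|V^n_{\mathcal S}(\zeta)-V^n(\zeta)|$ over all nodes and all costs $L,g$ that are bounded by $1$ and $1$-Lipschitz in $y$ on the sets $\Omega_n$. As in the pruning estimate of [21], no modulus of continuity in $u$ or $t$ is prescribed.
- $E_{\rm sm}(\mathcal S)$ is the same supremum, restricted to the costs for which every $V^n$ has a $1$-Lipschitz gradient.

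A scheme defines a controlled Markov chain $(\zeta_k)_{k\ge n}$ starting from any node $\zeta_n=\zeta$. A *strategy* chooses $u_k$ as a function of $\zeta_n,\dots,\zeta_k$. From its first visit to the boundary onwards, the state is called *free* and evolves by $\zeta_{k+1}=F_k(\zeta_k,u_k)$. Backward induction gives

$$V^n_{\mathcal S}(\zeta)=\inf_{\text{strategies}}\mathbb E\Big[\Delta t\sum_{k=n}^{N-1}L(\zeta_k,u_k,t_k)+g(\zeta_N)\Big].\tag{2.2}$$

We write $\mathbb E_k$ for the expectation given the history up to step $k$, and

$$G_k=F_k(\zeta_k,u_k)-\zeta_k,\qquad \xi_k=\zeta_{k+1}-F_k(\zeta_k,u_k).$$

## 3. Error estimates and optimal cardinality

To each weight we attach a time scale and a mesh size:

$$\tau_i=\max\{\Delta t,\ \delta^{2/(2w_i-1)}\},\qquad \eta_i=\delta\sqrt{\tau_i}=\max\{\delta\sqrt{\Delta t},\ \delta^{2w_i/(2w_i-1)}\}.\tag{3.1}$$

Both are nondecreasing in $i$. Moreover $\eta_i\le\tau_i^{w_i}$, with equality if $\tau_i>\Delta t$.

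We shall show that the optimal size is of order $(\Delta t\,\eta_1\cdots\eta_d)^{-1}$. The two inequalities are stated separately. The constants $c,C>0$ depend only on $f,U,x,T,C_F$, and on $C_0$ where it occurs. Both $\delta$ and $\Delta t$ are assumed smaller than such a constant.

**Theorem 3.1.** *Assume (H) and (2.1). There is a monotone scheme, whose probabilities $\lambda_n(\zeta,u;\cdot)$ have at most $d+1$ atoms, such that*

$$|\mathcal T^n|\le\frac{C}{\eta_1\cdots\eta_d}\quad\text{for all }n,\qquad E_{\rm Lip}(\mathcal S)\le C\delta,\qquad E_{\rm sm}(\mathcal S)\le C\delta^2.$$

**Theorem 3.2.** *Assume (H) and (2.1), and let $C_0>0$. Every monotone scheme with $E_{\rm Lip}(\mathcal S)\le C_0\delta$ or $E_{\rm sm}(\mathcal S)\le C_0\delta^2$ satisfies*

$$|\mathcal S|\ge\frac{c}{\Delta t\,\eta_1\cdots\eta_d}.$$

### 3.1. Construction of an optimal scheme

We first find local coordinates that move slowly under all controls. We then combine them into a potential, which determines both the nodes and the interpolation weights.

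Let $\mathcal G_1=\{X_u:u\in U\}$ and $\mathcal G_{k+1}=\{[X,Y]:X\in\mathcal G_1,\ Y\in\mathcal G_k\}$. Given $2\le w\le w_d$ and a small $\tau>0$, put $\eta=\tau^w$ and

$$\mathcal Y=\{\tau^kY:Y\in\mathcal G_k,\ k<w\}\cup\{\eta\,\partial_{y^l}:l\le d\}.$$

For $p\in\Omega_N\times[0,T]$, choose $Y_0,\dots,Y_d\in\mathcal Y$ maximizing $|\det(Y_0(p),\dots,Y_d(p))|$, and define

$$\Psi_p(s)=e^{s_0Y_0}\circ\dots\circ e^{s_dY_d}(p).$$

We use the maximum norm for $s$ and write $Q(\rho)=\{|s|<\rho\}$.

**Lemma 3.1.** *At least $d-r_{w-1}$ of the $Y_j$ have the form $\eta\partial_{y^l}$. There are $\rho_0$ and $C$, independent of $p$ and $\tau$, such that $\Psi_p$ is a diffeomorphism on $Q(\rho_0)$ and*

$$|\Psi_p^*Y(0)|\le1,\qquad|\Psi_p^*Y(s)-\Psi_p^*Y(0)|\le C|s|\qquad(Y\in\mathcal Y).\tag{3.2}$$

*Proof.* The difference $X_u-X_{u'}$ is an integral of linear combinations of fields in $\mathcal F_1$, and $[X_u,X_{u'}]=[X_u,X_{u'}-X_u]$. Hence the values at $p$ of $\mathcal G_1,\dots,\mathcal G_{w-1}$ lie in $\mathbb RX_u(p)+D_{w-1}(p)$. This space has dimension at most $r_{w-1}+1$, which gives the first claim.

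The fields of $\mathcal Y$ are $O(\tau)$ in $C^1$ on bounded sets, so all the flows below remain in a fixed ball. At each point of this ball, the bracket of two elements of $\mathcal Y$ is a linear combination of values of $\mathcal Y$, with coefficients of absolute sum at most $C$. For $[\tau^jY,\tau^kY']$ with $j+k<w$, this follows from the Jacobi identity. Every other bracket has size $O(\eta)$ and no $\partial_t$ component.

We express vectors at $p$ in the basis $Y_j(p)$. Cramer's rule gives $|Y(p)|\le1$ for $Y\in\mathcal Y$. Let $\Gamma_r$, $0\le r\le\sum|s_j|$, be the diffeomorphisms obtained by running the flows in $\Psi_p(s)$ one after another, and let $\Gamma$ be the last of them. On the $j$-th arc,

$$\frac d{dr}\Gamma_r^*Y(p)=\pm\Gamma_r^*[Y_j,Y](p).$$

Grönwall's lemma, applied to $\sup_{Y\in\mathcal Y}|\Gamma_r^*Y(p)|$, gives $\Gamma_r^*Y(p)=Y(p)+O(|s|)$. Now

$$\partial_j\Psi_p(s)=D\Gamma(p)\,\Gamma_{r}^*Y_j(p)\quad(r\text{ in the $j$-th arc}),\qquad Y(\Psi_p(s))=D\Gamma(p)\,\Gamma^*Y(p).$$

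Thus $D\Gamma(p)^{-1}D\Psi_p(s)=I+O(|s|)$. On a cube of fixed size, $D\Psi_p$ is therefore invertible and (3.2) holds.

To prove injectivity, take $\rho_0$ much smaller and let $s,s'\in Q(\rho_0)$. For $|b|\le4\rho_0$, the time one flow of $\sum b_j\Psi_p^*Y_j$ sends $s$ to $s+b+O(\rho_0|b|)$. By Brouwer's theorem, it sends $s$ to $s'$ for some $b$. If $\Psi_p(s)=\Psi_p(s')$, then $\sum b_jY_j$ has a closed orbit $z$ of period one. Since $\int_0^1\dot z=0$ and this field is $C\tau$-Lipschitz, we get $\max|\dot z|\le C\tau\max|\dot z|$. Hence $\dot z=0$. The $Y_j$ are independent by (3.2), so $b=0$ and $s=s'$. $\square$

A *gauge* consists of an open set $O\subset\mathbb R^{d+1}$, smooth functions $h:O\to\mathbb R$ and $\chi:O\to[0,1]$, and a unit vector $\omega\in\mathbb R^d$. The function $h$ is a slow coordinate, and $\chi$ signals the approach to $\partial O$. We set $\beta=\frac12d^{-d-1}$.

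**Proposition 3.1.** *There are constants $c_1,C$ and, for each $i$, a finite family $\mathcal C_i$ of gauges with the following properties.*

*(a) On $O$ we have $|\nabla h-\omega|\le\beta$ and $\eta_i|\nabla^2h|+\eta_i^2|\nabla^2\chi|\le C$.*

*(b) Let $y\in\Omega_n$, $p=(y,t_n)\in O$ and $\chi(p)\le\frac12$. Then $B(y,c_1\eta_i)\times\{t_n\}\subset O$. For $n<N$ and $u\in U$, the point $p'=(F_n(y,u),t_{n+1})$ lies in $O$, and*

$$|\chi(p')-\chi(p)|+\min\{1,|h(p')-h(p)|/\eta_i\}\le C\Delta t/\tau_i.$$

*(c) Each point of $\Omega_N\times[0,T]$ lies in the domain of at most $C$ gauges of $\mathcal C_i$. Among them there are $d-i+1$ with $\chi=0$ at that point and with orthonormal vectors $\omega$.*

*Proof.* We drop the index from $w_i,\tau_i,\eta_i$. Let $A\ge1$ be a large constant, fixed below.

*First case: $w\ge2$ and $\tau>A\Delta t$.* Here $\eta=\tau^w$, so Lemma 3.1 applies. We measure curves in the norm whose unit ball at $p$ is the convex hull of $\pm\mathcal Y(p)$, and call $d_*$ the resulting distance. An exact trajectory of duration $\Delta t$ has length at most $\Delta t/\tau$. A spatial segment of Euclidean length $\ell$ has length at most $\sqrt d\,\ell/\eta$.

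By (3.2), after decreasing $\rho_0$, each $\Psi_p$ changes lengths by a factor between $1/C_1$ and $C_1$. In particular, a curve of length less than $\rho_0/(2C_1)$ that starts in $\Psi_p(Q(\rho_0/2))$ cannot leave the chart.

Fix constants $c_1\ll\rho\ll\rho_0$. Choose a maximal set of centres $\bar p\in\Omega_N\times[0,T]$ that is $\rho/(8C_1)$-separated for $d_*$, and put $O=\Psi_{\bar p}(Q(\rho))$. Every $p\in\Omega_N\times[0,T]$ has coordinates of norm at most $\rho/8$ in one of these charts. The centres whose sets $O$ contain $p$ all lie in the chart $\Psi_p$. There their coordinates are bounded by $C_1^2\rho$ and are $\rho/(8C_1^2)$-separated, so their number is bounded.

Fix a centre and write $s=\Psi_{\bar p}^{-1}$. Let $\tilde s$ be the mollification of $s$ in $y$ at radius $c_1\eta$. By (3.2), applied to the fields $\eta\partial_{y^l}$, we have on $O$

$$|\tilde s-s|\le\rho/8,\qquad \eta\nabla\tilde s=\eta\nabla s(\bar p)+O(\rho)=O(1),\qquad\eta^2|\nabla^2\tilde s|\le C.$$

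We set $\chi=\chi_0(\tilde s/\rho)$, where $\chi_0$ is smooth with values in $[0,1]$, equal to $0$ on $Q(1/4)$ and to $1$ outside $Q(1/2)$.

There are at least $d-r_{w-1}\ge d-i+1$ indices $j$ with $Y_j$ of the form $\eta\partial_{y^l}$. The matrix with the corresponding rows $\eta\nabla s_j(\bar p)$ contains an identity block. These rows can therefore be orthonormalized by linear combinations with bounded coefficients. We take the resulting vectors as the $\omega$, and the same combinations of the $\eta\tilde s_j$ as the $h$. For small $\rho$, this proves (a) and (c).

If $\chi(p)\le\frac12$, then $|s(p)|\le5\rho/8$, which gives the first claim of (b). For a spatial vector $e$ with $|e|\le c_1\eta$, the point $p'+e$ is within Euclidean distance $C\delta\Delta t$ of the exact successor of $p+e$. Since $\delta/\eta\le1/\tau$, it follows that $d_*(p+e,p'+e)\le C\Delta t/\tau$. For large $A$ we obtain $p'\in O$ and $|\tilde s(p')-\tilde s(p)|\le C\Delta t/\tau$, which completes (b).

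*Second case: $w=1$ or $\tau\le A\Delta t$.* We take the $d$ gauges with $O=\mathbb R^{d+1}$, $\chi=0$, $h=y^l$ and $\omega=\nabla h$. Only the inequality in (b) needs checking. It is immediate if $\tau\le A\Delta t$. Otherwise $\eta=\tau$, and $|h(p')-h(p)|\le C\Delta t$. $\square$

A *frame* at a point is a choice of gauges $(O_i,h_i,\chi_i,\omega_i)\in\mathcal C_i$, $i=1,\dots,d$, whose domains contain the point and which satisfy

$$\operatorname{dist}\big(\omega_i,\operatorname{span}(\omega_{i+1},\dots,\omega_d)\big)\ge d^{-1/2}.\tag{3.3}$$

The matrix with rows $\omega_i$ then has smallest singular value at least $d^{-d}$.

Given $\omega_{i+1},\dots,\omega_d$, one of the $d-i+1$ gauges in (c) satisfies (3.3). Indeed, the squared distances of their vectors from a space of dimension $d-i$ add up to at least $1$. Hence any partial frame with indices greater than $i$ can be completed by gauges with $\chi=0$ at the point.

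Let $\sigma>0$ be a small constant, let $\Delta_i=\sigma\eta_i$, and let $b$ be the $1$-periodic function with $b(s)=s(1-s)$ on $[0,1]$. For $y\in\Omega_n$ we define the potential

$$P_n(y)=\min_{\text{frames at }(y,t_n)}\ \sum_{i=1}^d\Delta_i^2\big[b(h_i/\Delta_i)+d\,\chi_i\big](y,t_n).$$

We put $\mathcal T^0=\{x\}$. For $n\ge1$, we let $\mathcal T^n$ be the set of points of $\operatorname{int}\Omega_n$ at which some frame has

$$\chi_i\le\tfrac12,\qquad h_i\in\Delta_i\mathbb Z\qquad(i=1,\dots,d).\tag{3.4}$$

**Proposition 3.2.** *For a suitable $\sigma$ we have*

$$0\le P_n\le C\delta^2,\qquad P_{n+1}(F_n(y,u))\le P_n(y)+C\delta^2\Delta t.\tag{3.5}$$

*Moreover, for $n\ge1$, every $z\in\Omega_n$ is the mean of a random point $Z$ taking at most $d+1$ values, all in $\mathcal T^n\cup\partial\Omega_n$, such that*

$$\mathbb E|Z-z|^2\le A_0\big(P_n(z)-\mathbb EP_n(Z)\big),\qquad A_0=16d^{2d}.\tag{3.6}$$

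*Proof.* A frame with all $\chi_i=0$ gives $P_n\le d\Delta_d^2/4\le C\delta^2$.

A minimizing frame has $\chi_i\le\frac12$ for all $i$. Otherwise we could replace its gauges of index at most $i$ by gauges with $\chi=0$. This would lower their contribution from more than $d\Delta_i^2/2$ to at most $d\Delta_i^2/4$.

By (b), a minimizing frame at $(y,t_n)$ is therefore also a frame at $(F_n(y,u),t_{n+1})$. Its $i$-th term changes by at most $C\eta_i^2\Delta t/\tau_i=C\delta^2\Delta t$, which proves (3.5). The first claim of (b) also shows that $P_n$ is lower semicontinuous, because there are finitely many frames.

We now minimize $\mathbb E[|Z-z|^2+A_0P_n(Z)]$ over finitely valued random points of $\Omega_n$ with mean $z$. By Carathéodory's theorem and compactness, there is a minimizer with at most $d+1$ values. Comparison with $Z=z$ gives (3.6).

Suppose that one of these values $y$ is interior and is not a node. A minimizing frame at $y$ then has $h_i\notin\Delta_i\mathbb Z$ for some $i$. Choose $e$ with $\nabla h_i\cdot e=1$ and $\nabla h_j\cdot e=0$ for $j\ne i$ at $(y,t_n)$. Then $|e|\le2d^d$.

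We compare the average of each term of the frame at $y\pm re$ with its value at $y$, using (a). The constants here do not depend on $\sigma$.

- The terms containing $\chi_j$ change by $O(\sigma^2r^2)$.
- For $j\ne i$, the term $\Delta_j^2b(h_j/\Delta_j)$ changes by $O(\sigma r^2)$, because $b$ is $1$-Lipschitz.
- The term $\Delta_i^2b(h_i/\Delta_i)$ changes by $-r^2+O(\sigma r^2)+o(r^2)$, because $b''=-2$ away from the integers.

We fix $\sigma$ so that the total change is at most $-r^2/2$ for small $r$. Splitting the atom $y$ into $y\pm re$ then changes the objective by at most its mass times $(|e|^2-A_0/2)r^2<0$. This contradicts minimality. $\square$

**Proposition 3.3.** *We have $|\mathcal T^n|\le C/(\eta_1\cdots\eta_d)$.*

*Proof.* Assign to each node a frame satisfying (3.4). We prove by downward induction on $i$ that the nodes can be divided into at most $C\eta_i^{-i}\prod_{j>i}\eta_j^{-1}$ groups of diameter less than $c_1\eta_i$, such that the nodes of a group share their $j$-th gauge and the value of $h_j$ for all $j>i$. For $i=d$, it suffices to cover $\Omega_n$ by small balls.

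Consider a group at stage $i$. By (b), any one of its points lies in the $i$-th domain of all the others. By (c), only boundedly many $i$-th gauges occur. By (a), each of them takes boundedly many values in $\Delta_i\mathbb Z$ on the group. We subdivide according to the gauge and the value.

For $y,y'$ in one subgroup, the segment $[y,y']$ lies in the domains of index $j\ge i$. Hence $|\omega_j\cdot(y-y')|\le\beta|y-y'|$ for these $j$. By the choice of $\beta$, the orthogonal projection on $\{\omega_i,\dots,\omega_d\}^\perp$ shortens $y-y'$ by a factor of at most $2$.

This space has dimension $i-1$. For $i>1$, the subgroup therefore splits into at most $C(\eta_i/\eta_{i-1})^{i-1}$ groups of diameter less than $c_1\eta_{i-1}$, which continues the induction. For $i=1$, the subgroup is a single point. $\square$

*Proof of Theorem 3.1.* Let $\lambda_n(\zeta,u;\cdot)$ be the law of the point $Z$ given by Proposition 3.2 at level $n+1$ for $z=F_n(\zeta,u)$. For every strategy and every starting node, (3.5) and (3.6) telescope to

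$$\mathbb E_k\xi_k=0,\qquad\mathbb E\sum_k|\xi_k|^2\le C\delta^2.\tag{3.7}$$

If $\nabla V^{n+1}$ is $1$-Lipschitz, then $|\mathbb EV^{n+1}(Z)-V^{n+1}(z)|\le\frac12\mathbb E|Z-z|^2$. Backward induction gives

$$|V^n_{\mathcal S}-V^n|\le\tfrac12\sup_{\text{strategies}}\mathbb E\sum_k|\xi_k|^2\le C\delta^2.$$

For Lipschitz costs, let $y_{k+1}=F_k(y_k,u_k)$ have the same starting point and the same controls as the chain. Grönwall's lemma, Doob's inequality and (3.7) give

$$\mathbb E\max_k|\zeta_k-y_k|^2\le C\delta^2.\tag{3.8}$$

The expected costs of the two paths thus differ by at most $C\delta$. The infimum over strategies is $V_{\mathcal S}^n$ for the chain and $V^n$ for $(y_k)$. The bound on the number of nodes is Proposition 3.3. $\square$

**Remark 3.1.** By (3.8), the chain started at $x$ reaches the boundary with probability $O(\delta^2)$. Replacing the boundary data by zero therefore changes $V^0_{\mathcal S}(x)$ by $O(\delta^2)$ only.

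### 3.2. Lower bound for an arbitrary scheme

We need pairs of controls whose effects differ by $\eta_i$ after a time of order $\tau_i$.

We use Krener's theorem in the following form ([14]; see [1, proof of Theorem 8.1]). Suppose that the Lie algebra generated by a family of smooth vector fields on $\mathbb R^{d+1}$ has full rank at $p$. Then there are fields $X^0,\dots,X^d$ in the family such that $s\mapsto e^{s_dX^d}\circ\dots\circ e^{s_0X^0}(p)$ is a local diffeomorphism at some $s$ with positive entries, and $s$ can be required to be arbitrarily small.

**Lemma 3.2.** *There are a closed ball $B$ and an interval $I\Subset(0,T)$, independent of $\delta$ and $\Delta t$, with the following properties.*

*(i) For $t_n\in I$, every $y\in B$ is reached from $x$ at time $t_n$ by an exact trajectory whose control is constant on each time step.*

*(ii) For each $i$ there are two control sequences $\mathbf u_i^\pm$ of the same length $l_i$, with $\tau_i\le l_i\Delta t\le C\tau_i$, for which the following holds. Let $\Lambda_{i,n}^\pm(y)$ be the point at time $t_{n-l_i}$ that the exact flow of $\mathbf u_i^\pm$ steers to $y$ at time $t_n$. For $(y,t_n)\in B\times I$,*

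$$\Lambda^-_{i,n}(y)-\Lambda^+_{i,n}(y)=2\eta_iZ_{i,n}(y),\qquad|Z_{i,n}(y)|\le C,\qquad|\det(Z_{1,n}(y),\dots,Z_{d,n}(y))|\ge c.$$

*Proof.* The fields of $\mathcal F_1$ are limits of difference quotients of the $X_u$. By (H), the Lie algebra generated by the $X_u$ thus has full rank at $(x,0)$. Krener's theorem gives an open set of points $p$, close to $(x,0)$, that are reached by controls with at most $d$ switches depending continuously on $p$ in $L^1$. By (H), this set contains a point $p_*$ with $\dim D_k(p_*)=r_k$ for all $k$.

For $p=(y,t_n)$ near $p_*$, replace the control by its average on each time step. The new endpoint depends continuously on $y$ and is within $C\Delta t$ of $y$. Brouwer's theorem gives (i) on a smaller neighbourhood of $p_*$.

For (ii), consider words whose letters are control values, each applied for a time $h$. The letters may depend on a small parameter $\mu$. Let $\Gamma_{\mathbf a}$ be the flow of a word $\mathbf a$ on $\mathbb R^{d+1}$. We call two words $\mathbf a,\mathbf b$ of equal length a *pair of order $k$* if

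$$\Gamma_{\mathbf b}^{-1}\Gamma_{\mathbf a}(p)=p+\mu h^k\mathcal R(p,\mu,h)$$

with $\mathcal R$ smooth near $(p_*,0,0)$. The *direction* of the pair is $Y=\mathcal R(\cdot,0,0)$. For $u\in\operatorname{int}U$, the one letter words $u+\mu e_j$ and $u$ form a pair of order $1$ with direction $\partial_{u^j}f(\cdot,u,\cdot)$.

Given a pair of order $k$ and a word $\mathbf s$, set $\mathbf a'=\mathbf a\mathbf s\mathbf b$ and $\mathbf b'=\mathbf b\mathbf s\mathbf a$. With $\Phi=\Gamma_{\mathbf b}^{-1}\Gamma_{\mathbf a}$ and $\Xi=\Gamma_{\mathbf s}\Gamma_{\mathbf b}$, we have

$$\Gamma_{\mathbf b'}^{-1}\Gamma_{\mathbf a'}=\Xi^{-1}\Phi^{-1}\Xi\,\Phi.$$

Here $\Xi=\mathrm{id}+h\mathcal R'$, and $\mathcal R'(\cdot,0,0)=X$ is the sum of the $X_u$ over the letters of $\mathbf b\mathbf s$ at $\mu=0$.

The commutator of $\mathrm{id}+r\mathcal R$ and $\mathrm{id}+r'\mathcal R'$ is the identity when $rr'=0$. It therefore equals $\mathrm{id}+rr'\mathcal R''$, where $\mathcal R''$ is smooth and equals $[\mathcal R,\mathcal R']$ at $r=r'=0$. Taking $r=\mu h^k$ and $r'=h$ shows that $(\mathbf a',\mathbf b')$ has order $k+1$ and direction $[Y,X]$. The directions obtained for $\mathbf s=(u)$ and for the empty word differ by $[Y,X_u]$.

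By induction, and by continuity in $u$, the values at $p_*$ of the directions of order at most $k$ span a space containing $D_k(p_*)$. We can thus choose $d$ pairs, of orders $k_i\le w_i$, whose directions form a basis at $p_*$. For the $i$-th pair we take

$$h=\lceil A_1\tau_i/\Delta t\rceil\Delta t,\qquad\mu=2\eta_i/h^{k_i}\le2/A_1,$$

and we let $\mathbf u_i^+$ and $\mathbf u_i^-$ be the control sequences given by $\mathbf a$ and $\mathbf b$. Then $Z_{i,n}(y)=\mathcal R(\Gamma_{\mathbf a}^{-1}(y,t_n),\mu,h)$. These vectors are close to the chosen basis if the constant $A_1$ is large and $B\times I$ is a small neighbourhood of $p_*$. $\square$

Lipschitz costs control only first moments, so we use truncated squares. Put $q(\theta)=\min\{|\theta|^2,\delta|\theta|\}$ and, for $R\ge1$,

$$H_R(z)=\begin{cases}|z|^2,&|z|\le R\delta,\\2R\delta|z|-R^2\delta^2,&|z|>R\delta.\end{cases}$$

The function $H_R$ is convex and is at most $|z|^2$. Its gradient is $2$-Lipschitz and bounded by $2R\delta$. Hence

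$$H_R(z+\theta)-H_R(z)-\nabla H_R(z)\cdot\theta\ \begin{cases}\le4R\,q(\theta)&\text{always},\\\ge q(\theta)&\text{if }R\ge2,\ |z|\le R\delta/2.\end{cases}\tag{3.9}$$

For the second inequality, note that the left side is convex in $\theta$ and equals $|\theta|^2$ for $|\theta|\le\delta$.

The next result corrects the positions of the nodes so that the errors of the chain almost form a martingale.

**Proposition 3.4.** *Under the assumptions of Theorem 3.2, each node can be assigned a point $a(\zeta)$ with $|a(\zeta)-\zeta|\le C\delta$ and the following property. Set $a(\zeta)=\zeta$ for free states, and*

$$a_k=a(\zeta_k),\qquad\theta_k=a_{k+1}-a_k-G_k,\qquad\bar\theta_k=\mathbb E_k\theta_k,\qquad J_k=\delta|\bar\theta_k|+q(\theta_k).$$

*Then, for every starting node and every deterministic control sequence,*

$$\mathbb E\sum_kJ_k\le C\delta^2.\tag{3.10}$$

*Proof.* Let $\varepsilon=\delta^2$ if $E_{\rm sm}\le C_0\delta^2$, and $\varepsilon=\delta$ otherwise. For $\varphi\in\{\pm y^1,\dots,\pm y^d,-|y|^2\}$, consider the costs

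$$g=\varphi,\qquad\Delta t\,L(y,u,t_n)=\varphi(y)-\varphi(F_n(y,u)).$$

They have $V^n=\varphi$. After multiplication by a small constant, they are admissible for both errors. By (2.2), every strategy from every node satisfies

$$\Big|\mathbb E\sum_k\xi_k\Big|\le C\varepsilon,\qquad\mathbb E\sum_k\big(|\zeta_{k+1}|^2-|\zeta_k+G_k|^2\big)\le C\varepsilon.\tag{3.11}$$

Let $\alpha^j(\zeta)$ be the supremum of $\mathbb E\sum_k\xi_k^j$ over the strategies starting at $\zeta$, and set $a(\zeta)=\zeta+\alpha(\zeta)$. Then $|\alpha|\le C\varepsilon$, $a_N=\zeta_N$, and $\theta_k=\xi_k+\alpha(\zeta_{k+1})-\alpha(\zeta_k)$. The DP principle for $\alpha^j$ gives $\bar\theta_k^j\le0$. With (3.11), this yields

$$\mathbb E\sum_k|\bar\theta_k|\le-\sum_j\mathbb E\sum_k\theta^j_k\le C\varepsilon.\tag{3.12}$$

It remains to estimate $\mathbb E\sum q(\theta_k)$. Let $n$ be the starting level.

*First case: $\varepsilon=\delta^2$.* Expanding $|a_{k+1}|^2=|a_k+G_k+\theta_k|^2$ and summing gives

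$$\mathbb E\sum|\theta_k|^2=\mathbb E\sum\big(|\zeta_{k+1}|^2-|\zeta_k+G_k|^2\big)+|\zeta_n|^2-|a_n|^2-2\,\mathbb E\sum\big(\alpha(\zeta_k)\cdot G_k+(a_k+G_k)\cdot\bar\theta_k\big).$$

By (3.11), (3.12) and $|G_k|\le C\Delta t$, this is at most $C\delta^2$.

*Second case: $\varepsilon=\delta$.* Let $(u_k^*)$ be the given control sequence, and let $y_n^*=\zeta_n$, $y^*_{k+1}=F_k(y^*_k,u_k^*)$. Consider the costs

$$L(y,u,t_k)=A_2|u-u_k^*|-|y-y_k^*|\quad(k\ge n),\qquad g(y)=-|y-y_N^*|.$$

By (2.1), any discrete trajectory from $\zeta_n$ satisfies $\max_k|y_k-y^*_k|\le C(\delta+\Delta t\sum|u_k-u_k^*|)$. Hence $V^n(\zeta_n)\ge-C\delta$ for a large constant $A_2$. After normalizing the costs, the bound on $E_{\rm Lip}$ gives $V_{\mathcal S}^n(\zeta_n)\ge-C\delta$. Using $u^*$ in (2.2), we obtain

$$\mathbb E\Big[|\zeta_N-y_N^*|+\Delta t\sum_k|\zeta_k-y_k^*|\Big]\le C\delta.$$

By the Lipschitz bound in (2.1), it follows that $\mathbb E|\sum\xi_k|\le C\delta$.

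This holds from every node. By (3.12) and the Markov property, the martingale $M_k=\sum_{n\le j<k}(\theta_j-\bar\theta_j)$ therefore satisfies $\mathbb E_k|M_N-M_k|\le C_2\delta$ for all $k$, with $C_2\ge1$.

Put $\nu_0=n$. Let $\nu_{j+1}$ be the first $k>\nu_j$ with $|M_k-M_{\nu_j}|>2C_2\delta$, or $N$ if there is none. Doob's maximal inequality gives $\mathbb P(\nu_j<N)\le2^{-j}$. By (3.9) with $R=4C_2$,

$$\mathbb E_{\nu_j}\sum_{\nu_j\le k<\nu_{j+1}}q(M_{k+1}-M_k)\le\mathbb E_{\nu_j}H_R(M_{\nu_{j+1}}-M_{\nu_j})\le2RC_2\delta^2\,\mathbf 1_{\{\nu_j<N\}}.$$

We sum over $j$. Since $q$ is $2\delta$-Lipschitz, (3.12) allows us to replace $M_{k+1}-M_k$ by $\theta_k$. $\square$

We can now prove the lower bound. The nodes will define a partition into convex cells, and a random control will show that a fixed fraction of the volume lies in small cells.

*Proof of Theorem 3.2.*

*Step 1: comparison with exact trajectories.* Let the chain and an exact trajectory $y_{k+1}=S_k(y_k,u_k)$ in $\Omega_{k+1}$ be driven by the same deterministic controls. By (2.1),

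$$a_{k+1}-y_{k+1}=a_k-y_k+e_k+\theta_k,\qquad|e_k|\le C\Delta t\,(|a_k-y_k|+\delta),$$

where $e_k$ is known at step $k$. As a function of $|z|$, $\sqrt{H_R}$ is increasing, concave and $1$-Lipschitz, and it vanishes at $0$. Hence

$$H_R(a_k-y_k+e_k)\le(1+C\Delta t)H_R(a_k-y_k)+C\delta^2\Delta t.$$

We apply (3.9) and iterate over $l$ steps to get

$$\mathbb EH_R(a_{n+l}-y_{n+l})\le e^{Cl\Delta t}\Big(H_R(a_n-y_n)+C\delta^2l\Delta t+4R\,\mathbb E\sum_{k=n}^{n+l-1}J_k\Big).\tag{3.13}$$

Suppose that the chain starts at a node and that $y_n$ is reachable from $x$. If the chain hits the boundary, its distance from $y_k$ is then at least $1$. By (2.1), this distance remains at least $c$ afterwards. Thus a state within $C\delta$ of $y_k$ is a node and is not free.

We apply (3.13) from the root, with $R=1$ and the controls of Lemma 3.2(i). By (3.10), for each $(y,t_n)\in B\times I$ there is a node $\zeta\in\mathcal T^n$ with $|a(\zeta)-y|\le C\delta$.

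*Step 2: a random control and its cells.* To the blocks $\mathbf u_i^\pm$ of Lemma 3.2 we add an arbitrary block $\mathbf u_0^+=\mathbf u_0^-$ of length $l_0=1$, with $\eta_0=0$ and $Z_{0,n}=0$. Put

$$\pi_i=\frac1{2d\,l_i}\quad(1\le i\le d),\qquad\pi_0=1-\sum_{i\ge1}\pi_i.$$

Starting at level $n$, concatenate independent blocks, choosing the index $i$ with probability $\pi_i$ and the sign uniformly. Let $\phi_n(\zeta)$ be the expectation of $\sum_{k=n}^{N-1}J_k$ for the chain that starts at $\zeta$ and is driven by this control. By (3.10), $0\le\phi_n\le C\delta^2$. For $t_n\in I$, conditioning on the first block gives

$$\phi_n(\zeta)=\sum_{i=0}^d\frac{\pi_i}2\sum_\pm\phi_{i,n}^\pm(\zeta),\qquad\phi^\pm_{i,n}(\zeta)=\mathbb E^{\mathbf u_i^\pm}\Big[\sum_{k=n}^{n+l_i-1}J_k+\phi_{n+l_i}(\zeta_{n+l_i})\Big].\tag{3.14}$$

We define

$$W_n(y)=\min_{\zeta\in\mathcal T^n}\big\{4R\,\phi_n(\zeta)+|a(\zeta)-y|^2\big\}.$$

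By Step 1, $W_n\le CR\delta^2$ on $B\times I$. We now fix $R$ so large that $W_n\le R^2\delta^2$ there. Then

$$W_n(y)\le4R\,\phi_n(\zeta)+H_R(a(\zeta)-y)\tag{3.15}$$

holds on $B\times I$ for all nodes, and also for all free states at distance at least $R\delta$ from $y$.

The *cell* of a node is the set of $y\in B$ where it attains the minimum defining $W_n$. The competing quadratics differ by affine functions, so the cells are closed and convex. After repeated quadratics are discarded, they have disjoint interiors. Their diameters are at most $2R\delta$. For $(y,t_n)\in B\times I$, let

$$\mathcal M_n(y)=\{e:\ y+e\text{ and }y-e\text{ lie in a common cell}\},\qquad\gamma_{i,n}(y)=\max_{e\in\mathcal M_n(y)}e\cdot Z_{i,n}(y)\ge0.$$

The functions $\gamma_{i,n}$ are upper semicontinuous. For $e\in\mathcal M_n(y)$ we have $|e|\le R\delta$ and

$$\tfrac12\big(W_n(y+e)+W_n(y-e)\big)=W_n(y)+|e|^2.\tag{3.16}$$

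*Step 3: the sets $\mathcal M_n(y)$ are small on average.* Choose a smooth $\psi\ge0$, supported in the interior of $B\times I$ and equal to $1$ near a smaller cylinder $B'\times I'$. Let $(y,t_n)\in\operatorname{supp}\psi$, and let $\zeta$ attain $W_n(y)$. Then $|a(\zeta)-y|\le R\delta$.

Fix $i$ and write $n'=n+l_i$. The maps $\Lambda^\pm_{i,n'}$ and their mean $\Lambda_{i,n'}$ are within $Cl_i\Delta t$ of the identity in $C^1$. Thus $y'=\Lambda_{i,n'}^{-1}(y)$ is well defined, and $(y',t_{n'})\in B\times I$. Choose $e\in\mathcal M_{n'}(y')$ attaining $\gamma_{i,n'}(y')$, and set

$$z^\pm=\Lambda^\pm_{i,n'}(y'\pm e)=y\pm\big(e-\eta_iZ_{i,n'}(y')\big)+O(\delta\,l_i\Delta t).$$

These points lie in $B$. We apply (3.13) to the block $\mathbf u_i^\pm$ and the exact trajectory from $z^\pm$ to $y'\pm e$. The expression in parentheses in (3.13) is $O(\delta^2)$. Adding $4R\,\mathbb E\phi_{n'}(\zeta_{n'})$ to both sides and using (3.15), we obtain

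$$W_{n'}(y'\pm e)\le4R\,\phi_{i,n}^\pm(\zeta)+|a(\zeta)-z^\pm|^2+C\delta^2l_i\Delta t.$$

Since $\eta_i^2\le\delta^2l_i\Delta t$, the parallelogram identity gives

$$\frac12\sum_\pm|a(\zeta)-z^\pm|^2\le|a(\zeta)-y|^2+|e|^2-2\eta_i\gamma_{i,n'}(y')+C\delta^2l_i\Delta t.$$

When we average over the sign, $|e|^2$ cancels by (3.16). We then multiply by $\pi_i$ and sum over $i$. Using (3.14) and $\pi_il_i\le1$, we get

$$\sum_{i=0}^d\pi_i\,\big(W_{n+l_i}+2\eta_i\gamma_{i,n+l_i}\big)\big(\Lambda_{i,n+l_i}^{-1}(y)\big)\le W_n(y)+C\delta^2\Delta t.\tag{3.17}$$

We multiply (3.17) by $\psi(y,t_n)$, integrate in $y$, and sum over $n$. A change of variables and the bound $0\le W\le C\delta^2$ give

$$\int\psi(y,t_n)\,W_{n+l_i}(\Lambda^{-1}_{i,n+l_i}y)\,dy=\int\psi(y,t_{n+l_i})\,W_{n+l_i}(y)\,dy+O(\delta^2l_i\Delta t).$$

As $\sum\pi_i=1$, the terms containing $W$ cancel up to $O(\delta^2)$. The remaining terms are nonnegative, so

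$$\pi_i\eta_i\sum_{t_n\in I'}\int_{B'}\gamma_{i,n}\,dy\le C\delta^2.$$

For $i\ge1$ we have $\pi_i\ge c\Delta t/\tau_i$ and $\delta^2\tau_i=\eta_i^2$. Therefore

$$\Delta t\sum_{t_n\in I'}\int_{B'}\gamma_{i,n}(y)\,dy\le C\eta_i,\qquad i=1,\dots,d.\tag{3.18}$$

*Step 4: counting.* We measure sets of pairs $(y,n)$, with $y\in B'$ and $t_n\in I'$, by summing their volumes over $n$. The total measure is at least $c/\Delta t$. By (3.18) and Markov's inequality, at least half of it consists of *good* pairs, for which $\gamma_{i,n}(y)\le C\eta_i$ for all $i$. Since $\mathcal M_n(y)$ is symmetric, Lemma 3.2(ii) gives, at a good pair,

$$\operatorname{vol}\mathcal M_n(y)\le\Upsilon:=C\eta_1\cdots\eta_d.$$

Let $\Pi$ be the intersection of a cell with $B'$, and suppose that it has positive volume. By John's theorem, $\Pi$ contains an ellipsoid $\mathcal E$ of volume at least $d^{-d}\operatorname{vol}\Pi$. Take the centre of $\mathcal E$ as origin, and let $(1-s)^d=\frac34$. For $y\in(1-s)\Pi$, convexity gives $y\pm s\mathcal E\subset\Pi$. Hence $\operatorname{vol}\mathcal M_n(y)\ge(s/d)^d\operatorname{vol}\Pi$.

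Consequently, if $\operatorname{vol}\Pi>(d/s)^d\Upsilon$, at most a quarter of $\Pi$ is good. The sets $\Pi$ of volume at most $(d/s)^d\Upsilon$ must then cover at least a quarter of the total measure. There are at least $c/(\Delta t\,\Upsilon)$ of them, and they belong to distinct nodes. $\square$

**Remark 3.2.** For $E_{\rm sm}$, the proof uses only $2d+1$ control problems, whose value functions are polynomials of degree at most two. Assuming more smoothness of the value function therefore does not reduce the number of nodes.

### 3.3. First order accuracy and the linear case

Taking $\delta=\Delta t$ and $\delta=\sqrt{\Delta t}$ in (3.1) gives the following.

**Corollary 3.1.** *Assume (H), and let $F_n$ be Euler's method. For every sufficiently large constant $C_0$ and all small $\Delta t$, the least size of a monotone scheme with $E_{\rm Lip}\le C_0\Delta t$, respectively $E_{\rm sm}\le C_0\Delta t$, is comparable to $\Delta t^{-1-\kappa}$, where respectively*

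$$\kappa=\kappa_{\rm Lip}=\sum_{i=1}^d\min\Big\{\frac32,\frac{2w_i}{2w_i-1}\Big\},\qquad\kappa=\kappa_{\rm sm}=\sum_{i=1}^d\frac{w_i}{2w_i-1}.$$

In particular, $d<\kappa_{\rm Lip}\le3d/2$ and $d/2<\kappa_{\rm sm}\le d$. The uniform grid exponents $3d/2$ and $d$ are optimal if and only if $r_1=d$.

For a linear system $\dot y=\mathsf Ay+\mathsf Bu$ we have $r_k=\operatorname{rank}(\mathsf B,\mathsf A\mathsf B,\dots,\mathsf A^{k-1}\mathsf B)$, and (H) is Kalman's condition. With one input, $w_i=i$. Writing $\Sigma_d=\sum_{i=1}^d\frac1{2i-1}=\frac12\log d+O(1)$, we find

$$\kappa_{\rm Lip}=d-\tfrac12+\Sigma_d,\qquad\kappa_{\rm sm}=\tfrac12(d+\Sigma_d).$$

**Remark 3.3.** For linear systems with $M$ values of a scalar control, a bound of $O(MN^2)$ nodes is given in [21, Section 3.1]. It is obtained by merging all control sequences with the same sum. With $M\asymp N$ this is $O(N^3)$, whereas for a controllable system with $d\ge2$ first order accuracy requires at least $cN^{23/6}$ nodes. A tree of that size therefore cannot have $E_{\rm Lip}=O(\Delta t)$ as $\Delta t\to0$. The argument in [21] chains the pruning criterion over many pairs of nodes, and that criterion is not transitive.

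## 4. Examples

The table lists the exponents of $1/\Delta t$ in the number of nodes per time level, at first order accuracy. The third column is the packing bound for a tree pruned with tolerance $\Delta t^2$. The uniform grid exponents are in parentheses.

| System | Weights | Pruned tree | $\kappa_{\rm Lip}$ | $\kappa_{\rm sm}$ |
|---|---|---|---|---|
| $\dot y=u$ in $\mathbb R^d$ | $1,\dots,1$ | $2d$ | $3d/2$ ($3d/2$) | $d$ ($d$) |
| Double integrator, $\dot y=(u,y^1)$ | $1,2$ | $4$ | $17/6$ ($3$) | $5/3$ ($2$) |
| Nonholonomic integrator, $\dot y=(u^1,u^2,y^1u^2-y^2u^1)$ | $1,1,2$ | $6$ | $13/3$ ($9/2$) | $8/3$ ($3$) |
| Dubins car, $\dot y=(\cos y^3,\sin y^3,u)$ | $1,2,3$ | $6$ | $121/30$ ($9/2$) | $34/15$ ($3$) |
| Controllable linear, one input, $d=10$ | $1,\dots,10$ | $20$ | $\approx11.63$ ($15$) | $\approx6.07$ ($10$) |

## 5. Conclusion and future work

Under hypothesis (H), we have determined up to constants the number of nodes that a monotone scheme needs in order to reproduce the unpruned tree. The answer covers both Lipschitz costs and smooth value functions, and its exponents depend only on the bracket weights. For controllable linear systems with one input, the exponent for Lipschitz costs is asymptotically half of the bound given by the tolerance $\Delta t^2$. No choice of nodes or of nonnegative weights brings it down to $d$.

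The constants depend on the system, and in particular on $d$. We have counted nodes, and have not estimated the cost of constructing them. The lower bound does not cover methods that adapt the nodes to the costs or discard controls at some nodes. For $E_{\rm Lip}$ it uses running costs that vary rapidly in time. The optimal size for costs that are also Lipschitz in time remains open, as does an efficient implementation of the scheme of Theorem 3.1.
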